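# Realizable allocation covariances and an exactly solvable regime of the minimum free energy design

Claude

*Autonomous unpublished manuscript*

**Abstract.** To choose a randomization scheme is to choose a covariance matrix, yet only some correlation matrices arise from assigning units to two arms. The minimum free energy design of Chen and Yu (2026) optimizes over the polytope of such matrices. It weighs a quadratic imbalance with matrix $A$ against a log-determinant at temperature $T_1$ and Shannon entropy at temperature $T_2$. We ask whether the log-determinant makes the combinatorial constraints of this polytope redundant. For $T_2=0$ it does once $T_1\ge100\max_iA_{ii}$, and the optimal covariance is then exactly the solution of a semidefinite relaxation. With equal groups, the constant cannot be lowered to 4, and the problem is NP-hard at a smaller constant. The main tool is a criterion for exact realizability that covers nearly singular matrices. In particular, a correlation matrix $\Sigma$ is realizable if its variance inflation factors exceed one by at most $c/\log(e\|\Sigma\|)$, and this order is sharp. These criteria hold for every $n$ when group sizes are free and, with a $2/n$ correction to the variance inflation factors, for sufficiently large even $n$ when they are equal. For free group sizes and a sufficiently large ridge penalty, we also find the exact minimax ratio of mean squared error to ridge loss.

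## 1 Introduction

The mean squared error of a difference in means depends on the randomization only through the covariance matrix of the assignment. The available matrices form the cut polytope or, with equal group sizes, one of its faces. Optimal design over this set goes back at least to Kallus (2018). Its basic difficulty is that membership in the cut polytope is NP-hard to decide (Pitowsky, 1991).

Chen and Yu (2026) propose the minimum free energy randomized design (MFER), which penalizes imbalance and rewards two entropies. They reduce it to a convex program over this polytope. Their angular entropy, in the surrogate form that they optimize, is a log-determinant. It is a barrier for the positive semidefinite cone, but it takes no account of the other constraints, such as those caused by parity. This raises a natural question: *can the angular entropy nevertheless make all the other constraints redundant, and at what temperature?*

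Related work falls into two groups. The first bounds the covariance from above. The Gram–Schmidt Walk (Bansal et al., 2019; Harshaw et al., 2024) has covariance dominated by a ridge-type inverse, and Guo, Spielman and Zhang (2026) obtain the same guarantee from an Ising model. These results are dimension-free and allow very strong balance. They do not produce a prescribed covariance, and an upper bound cannot show that a determinant is large.

The second group studies which matrices can be attained exactly. Signs of a Gaussian vector realize the arcsine transform of its correlation matrix (Goemans and Williamson, 1995). Guo, Liang and Toulis (2025) and Thiyageswaran et al. (2026) build designs in this way. Every correlation matrix becomes realizable when its off-diagonal entries are shrunk by a factor of order $\log n$ (Nemirovski et al., 1999; Charikar and Wirth, 2004), and this factor is necessary (Alon et al., 2006). Such shrinkage destroys the small eigenvalues that balance requires. Hansen (2026) shows that a uniformly random correlation matrix is realizable with probability tending to one, which does not decide the matter for a given optimizer. Wainwright and Jordan (2006) use a log-determinant relaxation to bound partition functions of binary models.

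**Our contributions.** The results below hold for all $n$ with free group sizes and for large even $n$ with equal groups, unless one class is specified.

First, every correlation matrix of bounded norm that lies *above* a ridge-type inverse $(I+B)^{-1}$, where $B$ has a small enough diagonal, is exactly realizable (Theorem 1). This yields a criterion in terms of variance inflation factors whose dependence on the norm has the optimal order (Theorem 2). Up to the constant, it contains the $\log n$ shrinkage theorem.

Second, we answer the question above. At $T_2=0$ the semidefinite relaxation of MFER is exact when $T_1\ge100\max_iA_{ii}$. The same condition forces at least 94% of the maximal allocation entropy at every $T_2>0$ (Theorem 3). With equal groups, the threshold has the right order for both exactness and computation (Theorem 4). The covariance can be matched to accuracy $\varepsilon$ by a sampler that runs in time polynomial in $n$ and $1/\varepsilon$ (Theorem 5).

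Third, for free group sizes and $\max_iA_{ii}\le1/110$, we determine the best constant in the ridge bound of Harshaw et al. (2024) separately for every covariate matrix (Theorem 6).

All proofs are in the Supplement.

## 2 Problem setups

### 2.1 Designs and their covariances

Let $z_i=2W_i-1\in\{\pm1\}$ be the assignment of unit $i$. We treat two classes together.

- With **free group sizes**, $L=\mathbb R^n$.
- With **equal groups**, $n\ge4$ is even and $L=\mathbf 1^\perp$. This is the class used by Chen and Yu.

Let $P$ be the orthogonal projection onto $L$, and let $\mathcal Z=\{\pm1\}^n\cap L$. A design $\pi$ is a distribution on $\mathcal Z$ that is invariant under $z\mapsto-z$. Its covariance is $\Sigma(\pi)=\mathrm E_\pi zz^\top$ and its Shannon entropy is $H(\pi)$. Multiplying by a fair sign turns any distribution on $\mathcal Z$ into a design, with the same second moments and no less entropy.

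Put $\mu_i=\{Y_i(1)+Y_i(0)\}/2$. The estimator $\hat\tau=2n^{-1}\sum_iz_iY_i$ is the difference in means under equal groups. It is unbiased for the average treatment effect $\tau$, and
$$\mathrm E_\pi(\hat\tau-\tau)^2=4n^{-2}\mu^\top\Sigma(\pi)\mu .$$

**Definition 1.** A matrix is *realizable* if it belongs to $\mathcal S=\operatorname{conv}\{zz^\top:z\in\mathcal Z\}$. The semidefinite relaxation of $\mathcal S$ is
$$\mathcal E=\{\Sigma\succeq0:\ \Sigma=P\Sigma P,\ \Sigma_{ii}=1\text{ for all }i\}.$$

The uniform design has covariance $\Sigma_c=nP/\operatorname{tr}P$. We write $\|\cdot\|$ for the operator norm, $\Sigma^\dagger$ for the pseudoinverse, and $\det_L$ for the determinant on $L$.

### 2.2 The free energy

Let the imbalance be $z^\top Az$ with $A\succeq0$. Since $z=Pz$, we may assume $A=PAP$. For $T_1>0$ and $T_2\ge0$, MFER minimizes
$$F(\pi)=F_0\{\Sigma(\pi)\}-T_2H(\pi),\qquad F_0(\Sigma)=\operatorname{tr}(A\Sigma)-T_1\log\det\nolimits_L\Sigma .$$
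With equal groups and up to an additive constant, this is the surrogate free energy of Chen and Yu with all $n-1$ eigenvalues retained. Their matrix $C$ is $\Sigma/n$.

Let $h$ be the binary entropy function, with natural logarithms. For $0<\eta\le1/100$, let $\theta(\eta)$ be the largest $\theta\le\eta/100$ with $h(2\theta)\le\eta/5$. Call $n$ **admissible for $\eta$** if group sizes are free, or if they are equal and $n\ge\theta(\eta)^{-3}$.

We have not optimized constants. The last bound equals $10^{12}$ at $\eta=1/100$, so the explicit equal-group constants are of asymptotic interest only.

## 3 Criteria for exact realizability

### 3.1 Covariances above a ridge bound

**Theorem 1.** *Let $0<\eta\le1/100$ and let $n$ be admissible for $\eta$. Let $B=PBP\succeq0$ satisfy $B_{ii}\le\eta$ for all $i$. If $\Sigma\in\mathcal E$ and*
$$(I+B)^{-1}P\preceq\Sigma\preceq\tfrac1{100}e^{1/(20\eta)}I,$$
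*then some design $\pi$ has $\Sigma(\pi)=\Sigma$ and $H(\pi)\ge(1-6\eta)\,n\log2$.*

The permitted norm is at least 1.48 and grows exponentially in $1/\eta$. Only the diagonal of $B$ is restricted, so $\Sigma$ may have eigenvalues of order $1/n$ on $L$.

The proof draws a fractional assignment $g$ and rounds it without bias. We can only bound the covariance of the rounding error from above. However, $g$ can be given *any* covariance with a small diagonal and a moderate norm. A separation argument shows that this freedom compensates exactly for whatever the rounding leaves out.

### 3.2 A criterion based on variance inflation

For $\Sigma\in\mathcal E$ nonsingular on $L$, put
$$\delta(\Sigma)=\max_i(\Sigma+\Sigma^\dagger-2P)_{ii}.$$
With free group sizes, $\delta(\Sigma)=\max_i(\Sigma^{-1})_{ii}-1$ is the largest variance inflation factor minus one. With equal groups it is $\max_i\Sigma^\dagger_{ii}-1+2/n$.

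**Theorem 2.** *The following results hold in both classes.*

1. *Let $n$ be admissible for $1/400$. If $\delta(\Sigma)\log(e\|\Sigma\|)\le10^{-6}$, then $\Sigma$ is realizable.*
2. *There is an absolute constant $C_0$ with the following property. For every sufficiently large $K$, and every $n$ that is sufficiently large given $K$, some unrealizable $\Sigma\in\mathcal E$ has $\|\Sigma\|\le K$ and $\delta(\Sigma)\le C_0/\log K$.*

Thus one eigenvalue and $n$ diagonal entries can certify all the inequalities that define the polytope. For any correlation matrix $Y$ and $\varepsilon\le1/2$, the matrix $(1-\varepsilon)I+\varepsilon Y$ has $\delta\le2\varepsilon$ and norm at most $n$. Part 1 therefore recovers the $\log n$ shrinkage theorem. It also replaces the dimension by the norm, and it needs no constant lower bound on the eigenvalues.

## 4 Exact solution of the free energy problem and its implementation

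### 4.1 The optimal covariance

Let $\Sigma_0$ be the unique minimizer of $F_0$ over $\mathcal E$. Finding it is a standard determinant maximization problem with $n$ linear constraints.

**Theorem 3.** *Let $0<\eta\le1/100$, let $n$ be admissible for $\eta$, and suppose $\max_iA_{ii}\le\eta T_1$.*

1. *If $T_2=0$, every minimizer of $F$ has covariance exactly*
$$\Sigma_0=\{P(A/T_1+D)P\}^\dagger,$$
*where $D$ is a diagonal matrix that gives $\Sigma_0$ a unit diagonal. Its entries satisfy $1-\eta-2/n\le d_i\le1$.*
2. *For every $T_2>0$, the minimizer $\pi^*$ of $F$ satisfies $H(\pi^*)\ge(1-6\eta)\,n\log2$.*

*Moreover, there is an absolute constant $K_0$ such that, with equal groups and any even $n\ge4$, the matrix $\Sigma_0$ is realizable whenever $T_1\ge K_0\max_iA_{ii}$.*

Part 1 reduces a problem with exponentially many probabilities to $n$ scalars. Part 2 shows that the two entropies are less separate than their definitions suggest. In this regime the angular term alone prevents the design from concentrating on a few allocations, however small $T_2>0$ is.

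For the Mahalanobis distance with $p$ covariates, $A_{ii}$ is at most the leverage of unit $i$. Part 1 gives expected imbalance at most $pT_1$, compared with $p$ under complete randomization. If all leverages are $O(p/n)$, the exact regime therefore reaches imbalance $O(p^2/n)$.

**Theorem 4.** *Consider equal groups and $T_2=0$.*

1. *For every $n\ge6$ with $n\equiv2\pmod4$, there is a rank-one $A$ such that $\Sigma_0$ is unrealizable whenever $T_1\le4\max_iA_{ii}$.*
2. *There is an absolute constant $c_1>0$ such that computing $\min F$ to within an additive error $T_1$ is NP-hard, even on instances with $T_1\ge c_1\max_iA_{ii}$.*

The best constant in the temperature condition for large $n$ thus lies between 4 and 100. Part 2 shows that convexity of the program over $\mathcal S$ does not by itself make it tractable.

### 4.2 Drawing an allocation

We count operations in the real-number model, with spectral decompositions allowed.

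**Theorem 5.** *Fix $\eta$. Under the assumptions of Theorem 1, given $\Sigma$, $B$ and $\varepsilon>0$, one can draw from a design with $\|\Sigma(\pi)-\Sigma\|_F\le\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.*

The sampler generates a list of allocations, each chosen to correct the covariance error of its predecessors, and returns one at random. It applies to $\Sigma_0$ with $B=A/T_1$. We make no claim about its practical speed.

## 5 Minimax precision of the estimated treatment effect

Take free group sizes and $A=XX^\top/\nu$, where $X$ is the covariate matrix. Then
$$\mu^\top(I+A)^{-1}\mu=\min_\beta\{\|\mu-X\beta\|^2+\nu\|\beta\|^2\}$$
is the ridge loss, and $\ell_i=\{A(I+A)^{-1}\}_{ii}$ is the ridge leverage of unit $i$. The Gram–Schmidt Walk design guarantees a mean squared error of at most $4n^{-2}(1+\max_iA_{ii})$ times this loss (Harshaw et al., 2024). The next theorem gives the best possible factor.

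**Theorem 6.** *Let group sizes be free, and let $A\succeq0$ satisfy $\max_iA_{ii}\le1/110$. For every $n$,*
$$\min_\pi\max_{\mu\ne0}\frac{\mathrm E_\pi(\hat\tau-\tau)^2}{4n^{-2}\mu^\top(I+A)^{-1}\mu}=\frac1{1-\max_i\ell_i}.$$

The lower bound uses only that each assignment has variance one, so in this regime binary assignment imposes no further cost. For example, let $A$ be a multiple of a rank-$p$ projection, with all $A_{ii}=1/110$. The earlier guarantee is $1+1/110$, whereas the exact value is below $1/(1-p/n)$.

## Supplement: proofs

### S.1 A reweighted walk

We use the pivot steps of the Gram–Schmidt Walk, with a regularizer that is updated according to the remaining variances.

Fix $B\succeq0$ with $B_{ii}\le\beta$, and fix one of the two subspaces $L$. For $s\in[0,\infty)^n$, call $u$ *feasible for $s$* if $u\in L$ and $u_j=0$ whenever $s_j=0$. Define
$$q_s(u)=\sum_{j:s_j>0}\frac{u_j^2}{s_j}+u^\top Bu,\qquad y^\top\Phi_B(s)y=\max_{u\text{ feasible}}\{2y^\top u-q_s(u)\}.$$
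Thus $\Phi_B(s)$ is the inverse of $q_s$ on the feasible subspace, and the maximizer is $w=\Phi_B(s)y$. If $B=PBP$, then $\Phi_B(a\mathbf 1)=(I/a+B)^{-1}P$.

By the Lagrange condition, there is $t\in L^\perp$ such that $r=y-Bw-t$ satisfies $r_j=w_j/s_j$ whenever $s_j>0$. If $u$ is feasible for another vector $s'$, then
$$2y^\top u-q_{s'}(u)=\sum_{j:s'_j>0}\Big(2r_ju_j-\frac{u_j^2}{s_j'}\Big)+2w^\top Bu-u^\top Bu\le\sum_js_j'r_j^2+w^\top Bw .$$
Equality holds for $s'=s$ and $u=w$. Hence
$$y^\top\Phi_B(s')y\le y^\top\Phi_B(s)y+\sum_j(s_j'-s_j)r_j^2.\tag{S1}$$
In particular, $\Phi_B$ is nondecreasing in $s$, and $\mathrm E\Phi_B(s')\preceq\Phi_B(\mathrm Es')$ for random $s'$.

The walk has a parameter $\kappa$. At a point $m\in[-1,1]^n\cap L$, put $s_j=\kappa(1-m_j^2)$ and call $j$ *live* if $s_j>0$. Choose a live pivot $i$. Let $u$ minimize $q_s$ among feasible vectors with $u_i=1$. Move to $m+\xi u$, where $\xi$ has mean zero and takes the two values at which this line leaves the cube. There are two versions.

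- The **free walk** has $L=\mathbb R^n$ and requires $1+\kappa\beta\le\sqrt\kappa$. Its pivot is the first live index.
- The **sum-preserving walk** has $L=\mathbf 1^\perp$, even $n$, $\kappa=16$ and $\beta\le1/32$. Its pivot is a live index with the smallest $s_i$.

In the second version there is never exactly one live index, because a sum of $n-1$ signs is odd. So $u$ always exists, and either walk reaches a vertex $m_\infty$ within $n$ steps. We also allow steps to be shortened, provided that they keep mean zero and their number stays bounded.

**Lemma 1.** *Start either walk at a random point $m_0$, and let $m$ be its position at a stopping time. Then $\mathrm E(m\mid m_0)=m_0$ and*
$$\mathrm E(m-m_0)(m-m_0)^\top\preceq\Phi_B(\bar s),\qquad\bar s_j=\kappa(1-\mathrm Em_{0j}^2).$$
*For the free walk, also $H(m_\infty)\ge(n-\mathrm E\|m_0\|^2)\log2/(1+\kappa\beta)$.*

*Proof.* At every step $s_iq_s(u)\le\sqrt\kappa$. For the free walk, comparison with $e_i$ gives $s_iq_s(u)\le1+\kappa\beta$. For the other walk, comparison with $e_i-e_j$, where $j$ is another live index, gives $s_iq_s(u)\le2+4\kappa\beta\le4$.

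Since $\Phi_B(s)e_i=u/q_s(u)$, the vector $r$ in (S1) has $r_i=y^\top u/\{s_iq_s(u)\}$. Therefore $\kappa r_i^2\ge(y^\top u)^2$.

Conditionally on the past, a step changes $s_j$ by $-\kappa u_j^2\,\mathrm E\xi^2$ on average. By (S1), it lowers $y^\top\Phi_B(s)y$ by at least $(y^\top u)^2\,\mathrm E\xi^2$ on average. Thus
$$\{y^\top(m-m_0)\}^2+y^\top\Phi_B(s)y$$
is a supermartingale. Optional stopping and concavity of $\Phi_B$ give the covariance bound.

For the free walk, $q_s(u)\le1/s_i+\beta$ implies $\sum_{j\ne i}u_j^2/s_j\le\beta$. Hence $\|u\|^2\le1+\kappa\beta$, and
$$n-\mathrm E\|m_0\|^2\le(1+\kappa\beta)\,\mathrm E\sum_{\text{steps}}\xi^2 .$$
Let $t_i$ be the value of coordinate $i$ at the first time when none of $1,\dots,i-1$ is live. From that time, $i$ is the pivot for as long as it is live. So $\sum_i\mathrm E(1-t_i^2)=\mathrm E\sum\xi^2$.

The history at that time determines the first $i-1$ final signs. The chain rule therefore gives
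$$H(m_\infty)\ge\sum_i\mathrm E\,h\{(1+t_i)/2\}.$$
Finally, $h\{(1+t)/2\}=\log2-\sum_{k\ge1}t^{2k}/\{2k(2k-1)\}\ge(1-t^2)\log2$. ∎

### S.2 Rounding a fractional assignment

Put $\theta=0$ for free group sizes and $\theta=\theta(\eta)$ for equal groups. Let $\rho=1/(1+\theta)$. The two stages below are in the spirit of the flight and landing phases of Deville and Tillé (2004).

**Lemma 2.** *Let $\eta$, $n$ and $B$ be as in Theorem 1. Let $g\in[-\rho,\rho]^n\cap L$ be random, with $|\mathrm Eg_i^2-4\eta|\le\eta^2$ for all $i$. Then there is a random $z\in\mathcal Z$ with $\mathrm E(z\mid g)=g$ such that*
$$R:=\mathrm E(z-g)(z-g)^\top\preceq(I+B)^{-1}P,\qquad H(z)\ge(1-6\eta)\,n\log2 .$$

*Proof.* Run the free walk from $m_0=g/\rho$ with the matrix $\frac32B$, taking $\beta=1.5\eta$ and $\kappa=1+3.2\eta$. This is allowed because $(1+\kappa\beta)^2\le1+3.13\eta$. We have
$$\kappa(1-\mathrm Em_{0i}^2)\le a:=1-0.8\eta,\qquad \mathrm Em_{0i}^2\le4.02\eta,\qquad\kappa\beta\le1.55\eta .$$
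By Lemma 1, the covariance of the displacement is at most $(I/a+\frac32B)^{-1}$, and $H(m_\infty)\ge(1-5.7\eta)n\log2$. For free group sizes, take $z=m_\infty$.

For equal groups, write $\bar m=\mathbf 1^\top m/n$. Shorten each step to the endpoints of the segment that lies in the cube and satisfies $|\bar m|\le\theta$. Stop at the first point $m$ that is a vertex or has $|\bar m|=\theta$. The covariance bound gives $\mathrm E\bar m^2\le1/n$, so
$$\Pr(|\bar m|=\theta)\le(n\theta^2)^{-1}\le\theta .$$

Put $y=\rho Pm$. Then $y\in[-1,1]^n\cap L$ and $y-g=\rho P(m-m_0)$. If $|\bar m|<\theta$, then $m$ is a vertex and $y_im_i\ge1-2\theta$ for every $i$. Therefore $\mathrm E(1-y_i^2)\le5\theta$.

Now run the sum-preserving walk from $y$ with the matrix $3B$, whose diagonal is below $1/32$. Call its endpoint $z$. With $b=80\theta\le0.8\eta$, orthogonality of martingale increments and Lemma 1 give
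$$R\preceq(I/a+\tfrac32B)^{-1}P+(I/b+3B)^{-1}P\preceq\{I/(a+b)+B\}^{-1}P\preceq(I+B)^{-1}P .$$
For the middle inequality, fix an eigenvalue $\alpha$ of $B$. The function $(a,c)\mapsto(1/a+\alpha/c)^{-1}$ is concave and homogeneous, hence superadditive. Apply this to $(a,2/3)$ and $(b,1/3)$.

For the entropy, let $m_\infty$ be the endpoint of the first walk when it is continued without the restriction on $\bar m$. Then $\Pr(z_i\ne m_{\infty,i})\le2\theta$, and so
$$H(z)\ge H(m_\infty)-nh(2\theta)\ge(1-6\eta)n\log2.\qquad∎$$

### S.3 Bounded vectors with a prescribed covariance

We use a Gaussian density with a cosine-squared barrier. Densities of small Fisher information are used for discrepancy problems by Smirnov and Vershynin (2026) and, with a Gaussian factor and a barrier, by Akbas and Sra (2026).

**Lemma 3.** *Let $0<\gamma\le0.041$. Suppose $G\succeq0$, $G_{ii}\le\gamma$ for all $i$, and $\|G\|\le e^{0.21/\gamma}/100$. Then $G=\mathrm Egg^\top$ for some random $g\in[-1,1]^n$.*

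*Proof.* The second moment matrices of such vectors form a compact convex set. It is therefore enough to find, for each symmetric $M$, a random $g\in[-1,1]^n$ with $\mathrm Eg^\top Mg\ge\operatorname{tr}(MG)$.

Let the columns of $U$ be orthonormal eigenvectors of $G^{1/2}MG^{1/2}$ for all its positive eigenvalues. If there are none, take $g=0$. Otherwise put $V=G^{1/2}U$, with rows $v_i^\top$. Then
$$\|v_i\|^2\le\gamma,\qquad V^\top V\preceq\|G\|I,\qquad V^\top MV\succeq0,\qquad\operatorname{tr}(V^\top MV)\ge\operatorname{tr}(MG).$$
It suffices to find a random $w$ with $Vw\in[-1,1]^n$ and $\mathrm Eww^\top\succeq I$, and to set $g=Vw$.

Let $\psi(t)=1$ for $|t|\le4/5$, let $\psi(t)=\cos^2\{\frac{5\pi}2(|t|-\frac45)\}$ for $4/5\le|t|\le1$, and let $\psi(t)=0$ otherwise. The function $\phi=-\log\psi$ is convex. We have $\phi''=0$ on $|t|<4/5$ and $\phi''\psi=25\pi^2/2$ on $4/5<|t|<1$. Give $w$ the density
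$$p(w)\propto e^{-\|w\|^2/3}\prod_i\psi(v_i^\top w).\tag{S2}$$

This density has a Lipschitz gradient and Gaussian decay. Integration by parts shows that the score $S=-\nabla\log p(w)$ satisfies $\mathrm EwS^\top=I$ and
$$J:=\mathrm ESS^\top=\tfrac23I+\sum_i\mathrm E\phi''(v_i^\top w)\,v_iv_i^\top .$$

For $v_i\ne0$, the density of $v_i^\top w$ is proportional to $\psi(t)e^{-t^2/(3\gamma)}\omega(t)$, where $\omega$ is even and, by Prékopa's theorem, log-concave. Thus $\omega$ is nonincreasing in $|t|$. Bound it above by $\omega(4/5)$ on $|t|>4/5$, and below by the same value on $|t|\le4/5$. With $N$ standard normal and $x=0.8/\sqrt{1.5\gamma}\ge3.2$, this gives
$$\mathrm E\phi''(v_i^\top w)\le\frac{25\pi^2}2\,\frac{\Pr(|N|>x)}{\Pr(|N|\le x)}\le\frac{25\pi^2}8e^{-x^2/2}\le31e^{-0.21/\gamma}.$$
Hence $J\preceq(2/3+0.31)I\preceq I$. Finally,
$$0\preceq\mathrm E(w-S)(w-S)^\top=\mathrm Eww^\top-2I+J$$
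gives $\mathrm Eww^\top\succeq I$. ∎

### S.4 Proofs of Theorems 1 and 2

**Lemma 4.** *Let $\eta$, $n$ and $B$ be as in Theorem 1. Let $\Sigma\in\mathcal E$ and $G_0\succeq0$ satisfy $\Sigma-G_0\succeq(I+B)^{-1}P$. Suppose that every member of*
$$\mathcal G=\{G:\ G_0\preceq G\preceq\Sigma,\ G_{ii}=4\eta\text{ for all }i\}$$
*is the second moment matrix of a random vector in $[-\rho,\rho]^n$. Then $\Sigma$ is the covariance of a design with entropy at least $(1-6\eta)n\log2$.*

*Proof.* Apply Lemma 2 to any $g$ with all $\mathrm Eg_i^2=4\eta$. Since $\mathrm Ezz^\top=\mathrm Egg^\top+R$, we get $R_{ii}=1-4\eta$. Also $0\preceq R\preceq\Sigma-G_0$. Thus
$$\Sigma-R\in\mathcal G.\tag{S3}$$
Taking $g=2\sqrt\eta\,z'$ with $z'\in\mathcal Z$ shows that the compact set $\mathcal G$ is nonempty.

Fix a symmetric $M$, and let $G$ maximize $\operatorname{tr}(MG)$ over $\mathcal G$. Choose $g\in[-\rho,\rho]^n$ with $\mathrm Egg^\top=G$. It lies in $L$ because $G\preceq\Sigma$. Round it by Lemma 2. By (S3) and the choice of $G$,
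$$\mathrm Ez^\top Mz=\operatorname{tr}(M\Sigma)+\operatorname{tr}(MG)-\operatorname{tr}\{M(\Sigma-R)\}\ge\operatorname{tr}(M\Sigma).\tag{S4}$$

Entropy is continuous and concave. So the covariances of designs with entropy at least $(1-6\eta)n\log2$ form a compact convex set. By (S4), no hyperplane strictly separates $\Sigma$ from this set. ∎

*Proof of Theorem 1.* Take $G_0=0$. For $G\in\mathcal G$, the matrix $G/\rho^2$ has diagonal at most $\gamma=4.001\eta$. Its norm is at most $1.001e^{0.05/\eta}/100\le e^{0.21/\gamma}/100$. Apply Lemmas 3 and 4. ∎

*Proof of Theorem 2(1).* Write $\delta=\delta(\Sigma)\le10^{-6}$ and $\Delta=\Sigma+\Sigma^\dagger-2P$. Take $\eta=1/400$, and use spectral positive parts to define
$$B=(\Sigma^\dagger-P)_+,\qquad G_0=(\Sigma-2I)_+ .$$
For $\lambda>0$ and $f=(\lambda-1)^2/\lambda$, we have $(1/\lambda-1)_+\le f+\sqrt f$ and $(\lambda-2)_+\le f$. Hence $B\preceq\Delta+\Delta^{1/2}$ and $G_0\preceq\Delta$. It follows that $B_{ii}\le\delta+\sqrt\delta\le\eta$ and $(G_0)_{ii}\le\delta$. Comparing eigenvalues also gives
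$$(I+B)^{-1}P\preceq\Sigma-G_0\preceq2I.$$

Let $G\in\mathcal G$. The matrix $2(G-G_0)/\rho^2$ has diagonal at most $0.021$ and norm at most 5, so Lemma 3 applies to it. The matrix $2G_0/\rho^2$ has diagonal at most $3\cdot10^{-6}/\log(e\|\Sigma\|)$ and norm at most $3\|\Sigma\|$, so Lemma 3 applies to it too. An equal mixture of the two vectors, multiplied by $\rho$, has second moment $G$. Apply Lemma 4. ∎

*Proof of Theorem 2(2).* Alon et al. (2006) prove that there is $c_0>0$ with the following property. For each $k\ge2$, there are a $k\times k$ correlation matrix $Y$ and a nonzero symmetric $M$ with zero diagonal such that
$$\operatorname{tr}(MY)\ge c_0\log k\max_{z\in\{\pm1\}^k}z^\top Mz .$$
The maximum is positive. Take $k=\lfloor K/2\rfloor$ and $\varepsilon=2/(c_0\log k)$, which is at most $1/2$ for large $K$. Then $(1-\varepsilon)I+\varepsilon Y$ is not the covariance of a sign vector.

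Let $Y'\in\mathcal E$ be block diagonal. Its first block is $\begin{pmatrix}Y&-Y\\-Y&Y\end{pmatrix}$, and its second is the covariance of the uniform design on the other $n-2k$ units. Put $\Sigma=(1-\varepsilon)\Sigma_c+\varepsilon Y'$. Then $\|\Sigma\|\le2k$, and $\Sigma\succeq(1-\varepsilon)P$ gives $\delta(\Sigma)\le2\varepsilon+2/n$.

As $n\to\infty$, the leading $k\times k$ block of $\Sigma$ tends to $(1-\varepsilon)I+\varepsilon Y$. Sign covariances form a closed set, so $\Sigma$ is unrealizable for large $n$. ∎

### S.5 Proof of Theorem 3

Put $B=A/T_1$. The minimizer $\Sigma_0$ is positive definite on $L$. The Lagrange condition for its diagonal constraints is $\Sigma_0^\dagger=B+PDP$, with $D$ diagonal. By the Cauchy–Schwarz inequality,
$$P_{ii}^2\le(\Sigma_0)_{ii}(\Sigma_0^\dagger)_{ii}\le\eta+(PDP)_{ii}.$$
With free group sizes this gives $d_i\ge1-\eta$.

With equal groups, $n-1=\operatorname{tr}(\Sigma_0\Sigma_0^\dagger)\ge\sum_jd_j$, and $(PDP)_{ii}=(1-2/n)d_i+n^{-2}\sum_jd_j$. Therefore
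$$d_i\ge1-\frac1n-\frac{\eta n}{n-2}\ge1-\eta-\frac2n .$$

In either class $D$ is positive definite. Dropping $B$ and the constraint $u\in L$ from the variational formula in S.1 shows that $\Sigma_0\preceq D^{-1}$. The unit diagonal then forces $d_i\le1$. Consequently,
$$(I+B)^{-1}P\preceq\Sigma_0\preceq1.02\,I .$$
By Theorem 1, $\Sigma_0=\Sigma(\pi_0)$ for a design with $H(\pi_0)\ge(1-6\eta)n\log2$. Since $\mathcal S\subseteq\mathcal E$, part 1 follows. For $T_2>0$, the inequalities $F(\pi^*)\le F(\pi_0)$ and $F_0\{\Sigma(\pi^*)\}\ge F_0(\Sigma_0)$ give $H(\pi^*)\ge H(\pi_0)$. This is part 2.

For the last assertion, only finitely many even $n$ remain. Fix one. The matrix $\Sigma_c$ uniquely maximizes $\det_L$ on the compact set $\mathcal E$, so $\Sigma_0\to\Sigma_c$ as $B\to0$. It suffices to show that $\Sigma_c$ is interior to $\mathcal S$ in the affine space $\{\Sigma=P\Sigma P,\ \Sigma_{ii}=1\}$.

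Otherwise some nonzero symmetric $M$, with zero diagonal and $M\mathbf 1=0$, satisfies $z^\top Mz\le0$ on $\mathcal Z$. The average of this form is $\operatorname{tr}(M\Sigma_c)=0$, so it vanishes on $\mathcal Z$. For distinct $i,j,k,l$, take $z_j=-z_i$ and $z_l=-z_k$, and fix the other signs. The coefficient of $z_iz_k$ gives
$$M_{ik}-M_{jk}=M_{il}-M_{jl}.$$
The right side sums to zero over $l\notin\{i,j\}$, so $M_{ik}=M_{jk}$. Each column of $M$ is thus constant off the diagonal and has sum zero. Hence $M=0$, a contradiction. ∎

### S.6 Proof of Theorem 4

*Part 1.* Take $A=aa^\top$ with $a\in\mathcal Z$. For $z\in\mathcal Z$, the number $a^\top z=2\sum_{i:a_i=1}z_i$ is twice an odd integer. So $a^\top\Sigma a\ge4$ on $\mathcal S$.

The matrix $(dI+A/T_1)^{-1}P$ has a constant diagonal, which equals one for some $d>0$. It then satisfies the Lagrange condition and equals $\Sigma_0$. But $a^\top\Sigma_0a=n/(d+n/T_1)<T_1\le4$.

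*Part 2.* We use Lemma 3.2 of Spielman and Zhang (2022). Consider $k$ four-element sets on $N\le4k$ points, with each point in at most three sets. For some constant $\varepsilon_0\in(0,1)$, it is NP-hard to distinguish two cases:

- some signing of the points has zero sum on every set;
- every signing has nonzero sum on at least $\varepsilon_0k$ sets.

Add $N$ points that lie in no set, so that every signing extends to equal groups on $n=2N\le8k$ units. Let $V$ be the $k\times n$ incidence matrix and put $A=PV^\top VP$. Then $A_{ii}\le12$ and $\operatorname{tr}A\le4k$. Put $t=\varepsilon_0/8$, and fix a positive rational $T_1\le t/\log(1/t)$. Note that $T_1<\varepsilon_0/16$.

In the first case, take $z\in\mathcal Z$ with $Vz=0$ and $\Sigma=(1-t)zz^\top+t\Sigma_c$. Then
$$F_0(\Sigma)\le8tk+T_1n\log(1/t)\le2\varepsilon_0k .$$
In the second case, every $\Sigma\in\mathcal S$ has $\operatorname{tr}(A\Sigma)\ge4\varepsilon_0k$ and $\log\det_L\Sigma\le(n-1)\log\{n/(n-1)\}\le1$. Thus $F_0(\Sigma)\ge3\varepsilon_0k$.

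The gap exceeds $2T_1$, so the claim holds with $c_1=T_1/12$. ∎

### S.7 Proof of Theorem 5

We replace each separation argument by the averaging scheme of Blackwell (1956). Implied constants may depend on $\eta$.

Let $\|G\|_F\le n$. An *$\alpha$-oracle for $G$* takes a symmetric $M$ and draws $w\in[-1,1]^n$ with
$$\mathrm Ew^\top Mw\ge\operatorname{tr}(MG)-\alpha\|M\|_F .$$
Draw $w_{t+1}$ by calling it with $M_t=tG-\sum_{s\le t}w_sw_s^\top$. Since $\|M_t\|_F\le2nt$,
$$\mathrm E\|M_{t+1}\|_F^2\le\mathrm E\|M_t\|_F^2+4\alpha nt+4n^2 .$$
After $N=\lceil2n/\alpha\rceil$ calls, $\mathrm E\|M_N\|_F^2\le4\alpha nN^2$. A uniformly chosen $w_t$ therefore has second moment within $2\sqrt{\alpha n}$ of $G$ in Frobenius norm.

*Sampling $g$.* Take $\mathcal G$ from Lemma 4 with $G_0=0$. The density (S2) is even and log-concave. Its covariance is at least $I$ by the proof of Lemma 3, and at most $\frac32I$ by the Brascamp–Lieb inequality. A nearly isotropic log-concave density with known mode, given by an evaluation oracle, can be sampled to total variation error $\alpha$ in time polynomial in the dimension and $1/\alpha$ (Lovász and Vempala, 2007). Replace any draw outside its support by zero.

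This gives a $2n\alpha$-oracle for each $G\in\mathcal G$. By averaging, for any $\zeta>0$ we can draw $g\in[-\rho,\rho]^n\cap L$ with $\|\mathrm Egg^\top-G\|_F\le\zeta$, in time polynomial in $n$ and $1/\zeta$.

*An oracle for $\Sigma$.* We have $\Sigma\succeq P/(1+n\eta)$. So $4\eta\Sigma$ is a relative interior point of $\mathcal G$ with inverse-polynomial margin. Given $M$, the ellipsoid method therefore finds $G\in\mathcal G$ that maximizes $\operatorname{tr}(MG)$ to within $\zeta\|M\|_F$. Take $\zeta\le\eta^2/n$, draw $g$ as above, and round it by Lemma 2.

The matrix $G'=\Sigma-R$ satisfies $0\preceq G'\preceq\Sigma$ and $|G'_{ii}-4\eta|\le\zeta$. There is a matrix $E=P\operatorname{diag}(d)P$ with $E_{ii}=G'_{ii}-4\eta$ and $\|E\|\le2\zeta$. Indeed, the map from $d$ to the diagonal of $E$ is the identity for free group sizes, and is within $3/n$ of it in the maximum norm for equal groups.

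With $t=\zeta(1+n\eta)/(2\eta)\le1$, we have $\pm E\preceq4\eta t\Sigma$. Hence
$$(1-t)(G'-E)+4\eta t\Sigma\in\mathcal G .$$
So $G'$ is within $O(n^2\zeta)$ of $\mathcal G$ in Frobenius norm, and (S4) holds with error $O(n^2\zeta)\|M\|_F$.

We thus have an $O(n^2\zeta)$-oracle for $\Sigma$ with values in $\mathcal Z$. Take $\zeta$ to be a small enough multiple of $\varepsilon^2/n^3$, average as above, and multiply the output by a fair sign. ∎

### S.8 Proof of Theorem 6

Put $Q=(I+A)^{-1}$ and $\lambda=1/\min_iQ_{ii}=1/(1-\max_i\ell_i)$. Taking $\mu=e_i$ shows that no design does better than $\lambda$. It remains to realize some $\Sigma\preceq\lambda Q$.

Let $\eta=1/110$ and $\varepsilon=\lambda-1$. Since $1/(1+A_{ii})\le Q_{ii}\le1$, we have $0\le\varepsilon\le\eta$. If $\varepsilon=0$, then $A=0$ and $\Sigma=I$ works. Otherwise let $\Lambda$ be the nonnegative diagonal matrix with
$$\Lambda_{ii}^2=(\lambda Q_{ii}-1)/\varepsilon\in[0,1].$$

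Run the free walk from zero with the matrix $\Lambda A\Lambda$, taking $\beta=\eta$ and $\kappa=1+3\eta$. By Lemma 1, its endpoint has a covariance $Y\preceq\kappa(I+\Lambda A\Lambda)^{-1}$ with unit diagonal. Monotonicity of $\Phi_A$ gives
$$\Lambda Y\Lambda\preceq\kappa\Lambda(I+\Lambda A\Lambda)^{-1}\Lambda=\kappa\Phi_A(\Lambda^2\mathbf 1)\preceq\kappa Q .$$
Thus $\Sigma=\lambda Q-\varepsilon\Lambda Y\Lambda$ has unit diagonal and satisfies
$$(1-3\eta^2)Q\preceq\Sigma\preceq\lambda Q\preceq1.01\,I .$$
The left side equals $(I+B)^{-1}$ for $B=(A+3\eta^2I)/(1-3\eta^2)$, whose diagonal is below $1/100$. By Theorem 1, $\Sigma$ is realizable. ∎

## References

Akbas, E. and Sra, S. (2026). Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785.

Alon, N., Makarychev, K., Makarychev, Y. and Naor, A. (2006). Quadratic forms on graphs. *Inventiones Mathematicae* 163.

Bansal, N., Dadush, D., Garg, S. and Lovett, S. (2019). The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Theory of Computing* 15.

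Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6.

Charikar, M. and Wirth, A. (2004). Maximizing quadratic programs: extending Grothendieck's inequality. *Proceedings of FOCS*.

Chen, H. and Yu, J. (2026). Minimum free energy randomized design to improve covariate balance. arXiv:2606.10497.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.

Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM* 42.

Guo, H., Spielman, D. A. and Zhang, X. (2026). Subgaussian vector balancing by an Ising model. arXiv:2610.18639.

Guo, W., Liang, T. and Toulis, P. (2025). Gaussianized design optimization for covariate balance in randomized experiments. arXiv:2502.16042.

Hansen, P. R. (2026). The cut polytope inside the elliptope: the geometry of Kendall and Pearson correlation matrices. arXiv:2612.47577.

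Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt Walk design. *Journal of the American Statistical Association* 119.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society, Series B* 80.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.

Nemirovski, A., Roos, C. and Terlaky, T. (1999). On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming* 86.

Pitowsky, I. (1991). Correlation polytopes: their geometry and complexity. *Mathematical Programming* 50.

Smirnov, G. and Vershynin, R. (2026). Discrepancy and Fisher information. arXiv:2605.13107.

Spielman, D. A. and Zhang, P. (2022). Hardness results for Weaver's discrepancy problem. arXiv:2205.01482.

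Thiyageswaran, V., Kokot, A., Brennan, J., Meila, M., Yu, C. L. and Fazel, M. (2026). Optimal design under interference, homophily, and robustness trade-offs. arXiv:2601.17145.

Wainwright, M. J. and Jordan, M. I. (2006). Log-determinant relaxation for approximate inference in discrete Markov random fields. *IEEE Transactions on Signal Processing* 54.
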